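# Geometric Image Estimation under Unknown Motion Blur: Thresholding in a Polynomial Dictionary Is Never Minimax

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the denoising, in Gaussian white noise of level $\varepsilon$, of periodic $C^\alpha$ geometric images ($\alpha>1$) blurred by an unknown probability measure carried by a curve of bounded length. For $\alpha\le2$ this blur leaves the minimax risk $\varepsilon^{2\alpha/(\alpha+1)}$ unchanged, and for $\alpha>2$ the minimax risk is $\varepsilon^{4/3}$. No dictionary of polynomial size reaches these rates by thresholding above the noise: the risk is at least $\varepsilon^{4\alpha/(3\alpha+1)}$ up to logarithms. This bound applies to every rule for choosing a best basis, and also to frames and to the Lasso. For $\alpha\le2$ it is attained by curvelets, up to logarithms. Orthogonal bandlets with polynomial flows do worse: on one fixed image they fall back to the wavelet rate $\varepsilon$, up to logarithms.

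**Keywords:** Image denoising, bandlets, curvelets, motion blur, minimax estimation, lower bounds

## Introduction

Peyré, Le Pennec, Dossal and Mallat [1,2] denoise images of the form $f=g*h$, where $g$ is $C^\alpha$ away from $C^\alpha$ edges and $h$ is an unknown smooth kernel. Their estimator thresholds the data in a basis selected from a dictionary with polynomially many vectors. It is nearly minimax, and it never has to identify $h$.

The blur produced by a moving camera is not smooth. It is a measure on a path, which records the time spent at each position. This article asks whether a dictionary, made of bandlets or of anything else, can still give a minimax estimator without learning the blur.

The answer is negative for every $\alpha>1$. For $\alpha=2$ the worst-case quadratic risks are the following, up to logarithmic factors.

| Estimator | No blur | Unknown motion blur |
|---|---|---|
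| Best of all estimators | $\varepsilon^{4/3}$ | $\varepsilon^{4/3}$ (Theorem 1) |
| Best threshold rule on a polynomial dictionary | $\varepsilon^{4/3}$ | $\varepsilon^{8/7}$ (Theorems 2 and 3) |
| Best orthogonal bandlet basis | $\varepsilon^{4/3}$ | $\varepsilon$ (Theorem 4) |

Motion blur superposes many copies of the same edge. Describing the result costs the complexity of the edge *plus* that of the blur, whereas a dictionary pays for their *product*. The lower bounds of Theorems 2 and 4 only use a straight motion in a known direction, at a speed that varies by a factor of at most 3.

## 1. ESTIMATION OF SHAKEN GEOMETRIC IMAGES

### 1.1 White Noise Model and Threshold Rules

Images are real functions on the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. For each $b\in L^2$ one observes
$$Y(b)=\langle f,b\rangle+\varepsilon W(b),$$
where $W$ is a standard Gaussian white noise and $0<\varepsilon\le1/2$. The risk of an estimator $F$ is $E\|F-f\|^2$.

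A *dictionary* $\mathcal D$ is a finite family of vectors of norm at most 1. It may depend on $\varepsilon$. We set
$$\Lambda=\max(2,\log\#\mathcal D),$$
and call $\mathcal D$ *polynomial* if $\Lambda=O(\log(1/\varepsilon))$. A collection of orthonormal bases is identified with the union of its vectors.

An estimator $F$ is a *threshold rule* on $\mathcal D$ if
$$F=0\quad\text{whenever}\quad \max_{b\in\mathcal D}|Y(b)|<2\varepsilon\sqrt\Lambda .$$
Nothing is required of $F$ otherwise. When their threshold is at least $2\varepsilon\sqrt\Lambda$, hard and soft thresholding in a frame or in a best basis are threshold rules. So are their cycle-spinning averages (with the translates included in $\mathcal D$), the Lasso, the Dantzig selector and matching pursuit.

Orthonormal families can be treated at lower thresholds. For such a family $\mathcal B$, write
$$S_T(Y,\mathcal B)=\sum_{b\in\mathcal B,\ |Y(b)|\ge T}Y(b)\,b .$$
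Let $P$ be the projector on the vectors $b\in\mathcal B$ with $|\langle f,b\rangle|>\varepsilon/2$. For every $T\ge\varepsilon$ and every realization of the noise,
$$\|S_T(Y,\mathcal B)-f\|^2\ge\|f-Pf\|^2. \tag{1}$$
Indeed, the left side equals $\|f\|^2$ plus the sum of $(Y(b)-\langle f,b\rangle)^2-\langle f,b\rangle^2$ over the retained vectors. Such a term is nonnegative when $|\langle f,b\rangle|\le\varepsilon/2$, and it is always at least $-\langle f,b\rangle^2$.

### 1.2 Shaken Geometric Images

Fix $\alpha>1$ and a constant $L$, large enough in terms of $\alpha$. A *boundary fragment* is the periodization of a translate of
$$u(x)\,1_{\{x_2\le\gamma(x_1)\}},\qquad \operatorname{supp}u\subset[0,1]^2,\quad \|u\|_{C^\alpha},\ \|\gamma\|_{C^\alpha}\le L,$$
or of the same function with the coordinates exchanged. Let $\mathcal G_\alpha$ be the set of sums of at most $L$ fragments. Let $\mathcal H$ be the set of probability measures carried by some curve of length at most $L$. The class of *shaken images* is
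$$\mathcal F_\alpha=\{g*h:\ g\in\mathcal G_\alpha,\ h\in\mathcal H\}.$$
It contains $\mathcal G_\alpha$. The goal, as in [1], is to estimate the blurred image $f$.

The constants $c,C>0$ depend only on $\alpha$ and $L$, except in Section 4. We write $\tau_yg=g(\cdot-y)$. The set $\mathcal G_\alpha$ is translation invariant and bounded in $BV\cap L^\infty$, so
$$\|g-\tau_yg\|^2\le C|y|\qquad(g\in\mathcal G_\alpha). \tag{2}$$

**Straight motions.** Let $w$ be the 1-periodic function equal to $1$ on $[0,1/2)$ and to $-1$ on $[1/2,1)$. A *profile* is a Lipschitz function $a$ such that
$$a(t+1/2)=-a(t),\qquad |a'|\le2 .$$
Let $h_a\in\mathcal H$ have density $1+a'/4\in[1/2,3/2]$ on the vertical segment $\{0\}\times[0,1]$. Since $w$ has mean zero and $w'=2\delta_0-2\delta_{1/2}$, we have $w*(1+a'/4)=a$. Hence, for any $\gamma$,
$$w(x_2-\gamma(x_1))*h_a=a(x_2-\gamma(x_1)). \tag{3}$$
A striped scene in vertical motion can thus display any profile along its edges.

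### 1.3 Blur, Entropy and Sparse Approximation

**Geometric estimation.** Korostelev and Tsybakov [3] obtained the rate $\varepsilon^{2\alpha/(\alpha+1)}$ for sharp edges. Thresholding [4] nearly reaches it with curvelets for $\alpha\le2$ [5,6], and with bandlets for all $\alpha$ [1,2]. The bandlet theory [7,8] allows a kernel of arbitrary width, but requires it to be $C^\alpha$. Statistical work on blind deconvolution, such as [9,10], aims at the kernel or at the sharp image rather than at $f$.

**Limits of dictionaries.** The usual lower bound for an arbitrary dictionary is Donoho's hypercube argument [11]. It counts bits, so it cannot separate sparse approximation from entropy. For composite functions, Schmidt-Hieber [12] showed that wavelet series estimators miss the minimax rate.

The closest work is that of Elbrächter and Petersen [13]. They construct classes, including classes of rank-one functions, on which dictionaries satisfying a Riesz-type condition approximate more slowly than entropy allows. Section 3 also rests on rank-one sign patterns, and that idea should be credited to them. Judging a dictionary by its largest correlation with each target appears in Kelner et al. [14]. What is added here is that the obstruction occurs in a standard image model, at an unchanged minimax rate when $\alpha\le 2$, and that its exact statistical cost is determined in that range.

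**Entropy of mixtures.** Section 2 applies Maurey's sampling argument scale by scale, as is done for convex hulls in [15,16]. The only further ingredient is the cost of the unknown path.

## 2. MINIMAX RISK

### 2.1 Entropy of the Blurs of One Image

**Lemma 1.** *For $g\in\mathcal G_\alpha$ and $n=2^J$, the set $\{g*h:h\in\mathcal H\}$ is covered by $e^{Cn}$ balls of $L^2$ of radius $C/n$.*

*Proof.* Sample the curve that carries $h$ at arclength spacing $1/n$. This gives a walk of at most $Ln+1$ steps between equal or adjacent dyadic squares of side $1/n$. The union $U$ of the visited squares and their neighbours carries $h$. There are at most $e^{Cn}$ such walks, so we may fix $U$.

Put $i=|j-J|$. The set $U$ meets at most $N_j$ dyadic squares of side $2^{-j}$, where $N_j=Cn2^{-i}$ for $j\le J$ and $N_j=Cn4^i$ for $j>J$. Let $\pi_jy$ be the lower left corner of the square of side $2^{-j}$ that contains $y$. By (2),
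$$g*h=g+\sum_{j\ge1}\Delta_j,\qquad \Delta_j=\int(\tau_{\pi_jy}g-\tau_{\pi_{j-1}y}g)\,dh(y).$$
Each $\Delta_j$ is a convex combination of at most $N_j$ vectors of norm at most $C2^{-j/2}$, which depend only on $g$ and $U$.

Draw $s$ of these vectors independently with the weights of the combination. A variance computation shows that some average of $s$ vectors lies within $C(2^j(s+1))^{-1/2}$ of $\Delta_j$. For $s=0$ we use the approximation $0$. There are at most $\binom{N_j+s}{s}$ such averages.

Choose $s_j=n4^i$ for $j\le J$, and $s_j=\lfloor n2^{-i/2}\rfloor$ for $j>J$. The error at level $j$ is at most $Cn^{-1}2^{-i/4}$. The inequality $\binom{A}{B}\le(eA/B)^B$, with $B=N_j$ in the first case and $B=s_j$ in the second, gives
$$\log\binom{N_j+s_j}{s_j}\le Cn(1+i)2^{-i/2}.$$
Summing both bounds over $j$ proves the lemma. ∎

### 2.2 Minimax Theorem

**THEOREM 1.** *Let $\alpha>1$ and $\beta=\min(\alpha,2)$. Then*
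$$c\,\varepsilon^{2\beta/(\beta+1)}\le\inf_F\sup_{f\in\mathcal F_\alpha}E\|F-f\|^2\le C\varepsilon^{2\beta/(\beta+1)} .$$

*Proof.* The $\eta$-entropy of $\mathcal G_\alpha$ in $L^2$ is at most $C\eta^{-2/\alpha}$. To see this, cover each $u$ uniformly at precision $\eta$, and each $\gamma$ and each translation at precision $\eta^2$, using the classical entropy bounds for Hölder balls [17].

Convolution with $h$ is a contraction of $L^2$. Applying Lemma 1 to each point of a net of $\mathcal G_\alpha$ therefore gives an $\eta$-net $\mathcal N$ of $\mathcal F_\alpha$ with
$$\log\#\mathcal N\le C(\eta^{-2/\alpha}+\eta^{-1})\le C\eta^{-2/\beta}.$$

Let $F$ minimize $\|F\|^2-2Y(F)$ over $\mathcal N$, and let $f_0\in\mathcal N$ be nearest to $f$. Then
$$\|F-f\|^2\le\eta^2+2\varepsilon Z\|F-f_0\|,$$
where $Z$ is the largest absolute value of at most $\#\mathcal N$ standard normal variables. It follows that $E\|F-f\|^2\le C(\eta^2+\varepsilon^2\eta^{-2/\beta})$. The choice $\eta=\varepsilon^{\beta/(\beta+1)}$ gives the upper bound.

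For the lower bound, $\mathcal F_\alpha$ contains a ball of $C^\alpha(\mathbb T^2)$, whose minimax risk has order $\varepsilon^{2\alpha/(\alpha+1)}$ [3]. By (3) it also contains $a(x_2)$ for every profile $a$. These include all the signed sums of $c/\delta$ disjointly supported functions of squared norm $\asymp\delta^3$, such as the $a_k$ of Section 3.1. With $\delta\asymp\varepsilon^{2/3}$, Assouad's lemma gives the bound $c\varepsilon^2/\delta\asymp\varepsilon^{4/3}$. ∎

## 3. THRESHOLDING IN AN ARBITRARY DICTIONARY

Throughout this section,
$$r=\frac{4\alpha}{3\alpha+1}.$$
For every $\alpha>1$, one has $1<r<2\beta/(\beta+1)$.

### 3.1 Images That a Dictionary Cannot See

Fix a smooth function $\phi\neq0$ supported in $[1/3,2/3]$, with $0\le\phi\le1/3$ and $|\phi'|\le1$. For an integer $K\ge1$, put $\delta=1/(6K)$ and $m=\lfloor\delta^{-1/\alpha}\rfloor$. For $0\le k<K$ and $0\le i<m$, define the 1-periodic functions
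$$a_k(t)=\delta\sum_{l\in\mathbb Z}(-1)^l\phi\Big(\frac{t-l/6}{\delta}-k\Big),\qquad \gamma_i(s)=\delta\sum_{l\in\mathbb Z}\phi\big(m(s-l)-i\big).$$
Given signs $u_i,v_k\in\{\pm1\}$, let
$$a=\sum_kv_ka_k,\qquad \gamma=\sum_iu_i\gamma_i .$$
Since $a(t+1/6)=-a(t)$, the function $a$ is a profile with period $1/3$. Since $\delta m^\alpha\le1$, the function $\gamma$ is bounded in $C^\alpha$. Moreover $|\gamma|\le\delta/3\le1/18$.

Consider the scene
$$g(x)=w\big(x_2-\gamma(x_1)\big)-w\big(x_2+\gamma(x_1)-1/3\big).$$
It is piecewise constant, with four $C^\alpha$ edges at vertical distance at least $1/18$ from one another. It therefore belongs to $\mathcal G_\alpha$. By (3) and the period of $a$,
$$f=g*h_a=a(x_2-\gamma(x_1))-a(x_2+\gamma(x_1)).$$
This expression is linear in $a$ and odd in $\gamma$, and the $\gamma_i$ have disjoint supports. Thus
$$f=\sum_{i,k}u_iv_k\,e_{ik},\qquad e_{ik}(x)=a_k(x_2-\gamma_i(x_1))-a_k(x_2+\gamma_i(x_1)). \tag{4}$$

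The function $e_{ik}$ is supported where $x_1\in[i/m,(i+1)/m]$ and $x_2\in[k\delta,(k+1)\delta]+\mathbb Z/6$. The $e_{ik}$ are therefore orthogonal. They have a common norm $\sigma$, given by
$$\sigma^2=\frac{6\delta^3}{m}\iint\big[\phi(t-\phi(s))-\phi(t+\phi(s))\big]^2\,ds\,dt\asymp\delta^{3+1/\alpha}.$$
Consequently,
$$\|f\|^2=mK\sigma^2\asymp\delta^2\asymp\sigma^{r}. \tag{5}$$
The image depends on $m+K$ signs, but its energy is spread over $mK$ orthogonal directions.

**Lemma 2.** *For every dictionary $\mathcal D$ and every $0<t\le\Lambda$, some $f\in\mathcal F_\alpha$ of the form (4) satisfies*
$$\max_{b\in\mathcal D}|\langle f,b\rangle|\le t,\qquad \|f\|^2\ge c\,(t/\Lambda)^r .$$

*Proof.* Draw the signs independently and uniformly. For $b\in\mathcal D$, put $b_{ik}=\langle e_{ik},b\rangle$. Bessel's inequality gives $\sum b_{ik}^2\le\sigma^2$. Apply Khintchine's inequality in $v$, then Minkowski's inequality, then Khintchine's inequality in $u$. For $q\ge2$ this yields
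$$\|\langle f,b\rangle\|_{L^q}\le\sqrt q\,\Big(\sum_k\Big\|\sum_iu_ib_{ik}\Big\|_{L^q}^2\Big)^{1/2}\le q\sigma .$$
With $q=\Lambda$,
$$E\max_{b\in\mathcal D}|\langle f,b\rangle|\le(\#\mathcal D)^{1/\Lambda}\Lambda\sigma\le e\Lambda\sigma .$$
Some choice of signs therefore achieves this bound.

Take the smallest $K$ for which $e\Lambda\sigma\le t$. Consecutive values of $K$ give comparable values of $\sigma$, and $t/\Lambda\le1$, so $\sigma\ge ct/\Lambda$. The conclusion follows from (5). ∎

### 3.2 Dictionary Lower Bound

**THEOREM 2.** *Let $\alpha>1$ and let $\mathcal D$ be any dictionary.*

*(i) Every threshold rule $F$ on $\mathcal D$ satisfies*
$$\sup_{f\in\mathcal F_\alpha}E\|F-f\|^2\ge c\,\big(\varepsilon/\sqrt\Lambda\big)^{4\alpha/(3\alpha+1)} .$$

*(ii) There is an $f\in\mathcal F_\alpha$ such that, for every realization of the noise, every orthonormal family $\mathcal B\subset\mathcal D$ and every $T\ge\varepsilon$,*
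$$\|S_T(Y,\mathcal B)-f\|^2\ge c\,(\varepsilon/\Lambda)^{4\alpha/(3\alpha+1)} .$$

*Proof.* (i) Apply Lemma 2 with $t=\varepsilon\sqrt\Lambda/4$. The probability that $|W(b)|\ge\frac74\sqrt\Lambda$ for some $b\in\mathcal D$ is at most $e^{\Lambda-49\Lambda/32}<1/2$. Outside this event $F=0$, so the risk is at least $\|f\|^2/2$.

(ii) Apply Lemma 2 with $t=\varepsilon/2$. Then $P=0$ in (1), whatever the family $\mathcal B$. ∎

In (ii), the basis and the threshold may be chosen by an oracle that knows both $f$ and $Y$. Comparing (i) with Theorem 1 for $1<\alpha\le2$ shows that a minimax threshold rule needs
$$\#\mathcal D\ge\exp\big(c\,\varepsilon^{-(\alpha-1)/(\alpha+1)}\big)$$
vectors when $\varepsilon$ is small.

The construction also has a consequence for approximation. Take the smallest $K$ with $mK\ge2e^2\Lambda^2M$. Any $M$ orthonormal vectors of $\mathcal D$ then capture at most half of the energy of $f$, and leave a squared error of at least
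$$c\,(\Lambda^2M)^{-2\alpha/(\alpha+1)} .$$
By Section 2, a code of $M$ bits achieves $CM^{-\min(\alpha,2)}$.

### 3.3 Curvelets Reach the Bound

Let $1<\alpha\le2$. We use the following result of Grohs, Keiper, Kutyniok and Schäfer [6, Sections 3 and 4], which extends [5].

> The real curvelets $\psi_\mu$, $\mu=(j,l,k)$, with anisotropy $1/\alpha$ form a Parseval frame of $L^2(\mathbb R^2)$. Let $u_0,u_1$ be $C^\alpha$ functions supported in a reference square, and let $\Omega$ be a star-shaped subset of this square with a $C^\alpha$ radius function. The $i$-th largest coefficient of $u_0+u_11_\Omega$ is at most $C(\log(1+i)/i)^{(\alpha+1)/2}$, uniformly over bounded $C^\alpha$ norms.

Translate and dilate the frame so that the reference square is $[-2,2]^2$. Choose a smooth $\omega$ supported in $(-1,1)^2$ with $\sum_{k\in\mathbb Z^2}\omega(\cdot-k)^2=1$. The map $f\mapsto\omega f$ is an isometry from $L^2(\mathbb T^2)$ into $L^2(\mathbb R^2)$. The relation $\langle f,b_\mu\rangle=\langle\omega f,\psi_\mu\rangle$ thus defines a Parseval frame of $L^2(\mathbb T^2)$.

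For $g\in\mathcal G_\alpha$, a partition of unity splits $\omega g$ into boundedly many pieces of small support. On each piece the edge can be completed into a star-shaped curve. The coefficient bound above therefore holds uniformly on $\mathcal G_\alpha$.

Let $\mathcal D$ consist of the $b_\mu$ with $2^j\le\varepsilon^{-2}$ and $|k|\le\varepsilon^{-4}$. Then $\Lambda\asymp\log(1/\varepsilon)$, and
$$\sum_{b_\mu\notin\mathcal D}\langle f,b_\mu\rangle^2\le C\varepsilon^2\qquad(f\in\mathcal F_\alpha). \tag{6}$$
The finer scales are controlled by (2), which also holds for $\omega f$. At each of the $O(\varepsilon^{-2})$ retained pairs $(j,l)$, the coefficients are Fourier coefficients of $\widehat{\omega f}$ times a smooth window, on a rectangle of sides $O(2^j)$. This product has a gradient bounded in $L^2$, so $\sum_k|k|^2\langle f,b_{j,l,k}\rangle^2\le C4^j$. This gives (6).

**THEOREM 3.** *Let $1<\alpha\le2$ and $T=2\varepsilon\sqrt\Lambda$. The threshold rule $F=\sum_{b\in\mathcal D,\,|Y(b)|\ge T}Y(b)\,b$ satisfies*
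$$\sup_{f\in\mathcal F_\alpha}E\|F-f\|^2\le C\log^3(1/\varepsilon)\;\varepsilon^{4\alpha/(3\alpha+1)} .$$

*Proof.* We first use the standard bound for hard thresholding [4]. If the noise on a coefficient $\theta$ is at most $0.9\,T$ in modulus, the error on that coefficient is at most $C\min(|\theta|,T)$. The other event contributes at most $C\varepsilon^2e^{-\Lambda}$ to its risk. Synthesis in a Parseval frame is a contraction, so (6) gives
$$E\|F-f\|^2\le C\sum_{b\in\mathcal D}\min(\langle f,b\rangle^2,T^2)+C\varepsilon^2. \tag{7}$$

Write $|f|_q$ for the $\ell^q$ quasi-norm of $(\langle f,b\rangle)_{b\in\mathcal D}$, and put $p=2/(\alpha+1)<1$. The coefficient bound gives $|\tau_yg|_p^p\le C\Lambda^2$ for all $y$.

Let $f=g*h$. Partition the curve that carries $h$ into $K$ sets of diameter at most $L/K$, with masses $h_k$ and chosen points $y_k$. Write $f=f'+f''$ with $f'=\sum_kh_k\tau_{y_k}g$. Then
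$$|f'|_p^p\le C\Lambda^2\sum_kh_k^p\le C\Lambda^2K^{1-p}.$$
The remainder $f''$ is an average of differences $\Delta=\tau_yg-\tau_{y_k}g$ with $|y-y_k|\le L/K$. By Hölder's inequality and (2),
$$|\Delta|_1\le\big(|\Delta|_p^p\big)^{\frac1{2-p}}\big(|\Delta|_2^2\big)^{\frac{1-p}{2-p}}\le C\Lambda^2K^{-\frac{\alpha-1}{2\alpha}} .$$
By convexity, $|f''|_1$ obeys the same bound.

Since $\min((x+y)^2,T^2)\le2T^{2-p}|x|^p+2T|y|$, the sum in (7) is at most
$$C\Lambda^2\Big(T^{\frac{2\alpha}{\alpha+1}}K^{\frac{\alpha-1}{\alpha+1}}+TK^{-\frac{\alpha-1}{2\alpha}}\Big).$$
With $K=\lceil T^{-2\alpha/(3\alpha+1)}\rceil$, both terms in the parentheses are $O(T^r)$. Finally $\Lambda^2T^r\le C\Lambda^3\varepsilon^r$. ∎

## 4. ESTIMATION WITH BANDLETS

Theorem 2 applies to bandlets, but they meet a second obstacle. A square of the segmentation carries a single flow, whereas the copies of two crossing edges fill a whole region with two directions.

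### 4.1 Properties of Orthogonal Bandlets

Start from a periodized tensor wavelet basis, generated by a compactly supported orthonormal wavelet $\psi$. A bandlet basis [8] of resolution $N=4^J$ divides each of its subbands into dyadic squares of coefficients. A square $S$ either keeps its wavelets or is transformed along a flow.

Up to an exchange of coordinates, a flow is a polynomial $\gamma$ of degree at most $p_0$. It assigns to the index $k$ the warped ordinate $\tilde k=k_2-\gamma(k_1)$. The Alpert construction recursively bisects $S$ along this ordinate and attaches boundedly many vectors to each band. We use only the following properties.

- **(B1)** Each vector of a transformed square $S$ is supported in a band. If this band contains $k$ and $k'$, it contains every $y\in S$ with $y_1$ between $k_1$ and $k_1'$ and with $\tilde y$ strictly between $\tilde k$ and $\tilde k'$.
- **(B2)** In a given basis, at most $C\,\#S/q$ vectors of $S$ have a band with $q$ points or more.
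- **(B3)** The dictionary $\mathcal D_N$ has at most $N^\kappa$ vectors, for a fixed $\kappa$.

Constants may now also depend on $\psi$, $p_0$, $\kappa$ and the constant in (B2).

**Lemma 3.** *Let $Q\subset S$ be a square over whose abscissas $\gamma$ is nondecreasing. A band with $q$ points meets each line $k_2+k_1=\mathrm{const}$ in at most $2\sqrt q$ points of $Q$. If $\gamma$ is nonincreasing, the same holds for the lines $k_2-k_1=\mathrm{const}$.*

*Proof.* Let $k$ and $k'=(k_1+s,k_2-s)$ be the extreme points of the intersection. We may assume $s\ge1$. If $k_1\le y_1\le k_1+s$ and $k_2-s<y_2<k_2$, then $\tilde k'<\tilde y<\tilde k$. By (B1), $q\ge(s+1)(s-1)+2$, so $s+1\le2\sqrt q$. The other case is symmetric. ∎

### 4.2 An Image with Two Directions

Let $R_\pm$ be the density of the image of $\psi(y_1)\psi(y_2)\,dy$ under $y\mapsto y_2\pm y_1$. These two functions have compact support and mean zero. They are nonzero because $|\hat R_\pm|=|\hat\psi|^2$.

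Choose a smooth compactly supported $\theta$ with $|\theta'|\le1$ and $\mu_\pm=\int\theta R_\pm\ne0$. Let $\rho$ be a power of two such that $\theta$ and $R_\pm$ are supported in $(-\rho/2,\rho/2)$. Define
$$a(t)=\sum_{2^j\ge2\rho}j^{-2}2^{-j}\sum_{i\in\mathbb Z}v_{j,i}\,\theta(2^jt-\rho i).$$
The signs $v_{j,i}$ are uniform, and independent except for the relations $v_{j,i+2^j/(2\rho)}=-v_{j,i}$. Since $\sum j^{-2}<2$, the function $a$ is a profile. By (3),
$$f(x)=a(x_2+x_1)+a(x_2-x_1)=\big[w(x_2+x_1)+w(x_2-x_1)\big]*h_a. \tag{8}$$
The scene is piecewise constant with straight transversal edges, so $f\in\mathcal F_\alpha$ for every $\alpha$.

Put $n=2^j$. In the diagonal subband of scale $1/n$, the coefficients of $f$ are $d_k=d_k^++d_k^-$ for $k\in\{0,\dots,n-1\}^2$, where
$$d_k^\pm=\frac1n\int a\Big(\frac{t+k_2\pm k_1}{n}\Big)R_\pm(t)\,dt,\qquad |d_k^\pm|\le Cn^{-2}. \tag{9}$$
The bound holds because $a$ is Lipschitz and $R_\pm$ has mean zero.

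For a square $Q$ of indices and a sign $\pm$, define a test array $z=z^{Q,\pm}$. It equals $v_{j,i}$ at the points $k\in Q$ with $k_2\pm k_1=\rho i$, and it vanishes elsewhere.

**Lemma 4.** *The signs can be fixed so that the following hold for all large $j$, all squares $Q$ of side $\lambda\ge j^6$, and both choices of $\pm$.*

*(a) $|\langle d,z\rangle|\ge c\,n^{-2}j^{-2}\lambda^2$.*

*(b) Let $b$ be a vector of this subband in some $\mathcal D_N$ with $N\le n^{2\kappa}$. Let $t(b)$ be the largest number of points of $Q\cap\operatorname{supp}b$ on one line $k_2\pm k_1=\mathrm{const}$. Then $\langle z,b\rangle^2\le Cj\,t(b)$.*

*Proof.* Condition on the signs of the levels other than $j$.

(a) On the line $k_2\pm k_1=\rho i$, the contribution of level $j$ to $d_k^\pm$ is exactly $n^{-2}j^{-2}\mu_\pm v_{j,i}$. The array $z$ has at least $c\lambda^2$ nonzero entries.

The cross term $E(d_k^\mp z_k)$ vanishes unless $k_2+k_1$ and $k_2-k_1$ are within $\rho$ of each other modulo $n/2$. This happens for $O(1)$ values of $k_1$. Hence
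$$|E\langle d,z\rangle|\ge c\,n^{-2}j^{-2}\lambda^2-Cn^{-2}\lambda .$$

The variable $\langle d,z\rangle$ depends on $O(\lambda)$ independent signs. Each of them affects $O(1)$ diagonals, so by (9) it changes this variable by $O(\lambda n^{-2})$. McDiarmid's inequality bounds the deviation from the mean by $C\sqrt j\,n^{-2}\lambda^{3/2}$, outside an event of probability at most $n^{-5}$. For $\lambda\ge j^6$, this deviation is $o(n^{-2}j^{-2}\lambda^2)$.

(b) Each independent sign appears on at most four lines. By the Cauchy–Schwarz inequality, $\langle z,b\rangle$ is a Rademacher sum of variance at most $4t(b)$. By (B3) there are $n^{O(1)}$ vectors $b$. Hoeffding's inequality gives (b) for all of them, outside an event of probability at most $n^{-5}$.

There are at most $2n^3$ pairs $(Q,\pm)$. A union bound and the Borel–Cantelli lemma complete the proof. ∎

### 4.3 Bandlet Lower Bound

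**THEOREM 4.** *Let the dictionaries $\mathcal D_N$ satisfy (B1)–(B3). There is one image $f$ of the form (8) such that, for all small $\varepsilon$, all $N\le\varepsilon^{-\kappa}$, all bandlet bases $\mathcal B\subset\mathcal D_N$, all $T\ge\varepsilon$ and every realization of the noise,*
$$\|S_T(Y,\mathcal B)-f\|^2\ge\frac{c\,\varepsilon}{\log^{12}(1/\varepsilon)} .$$

*Proof.* Fix the signs as in Lemma 4. Choose $n=2^j$ with $j^8n^{-2}\le\varepsilon\le4j^8n^{-2}$. Then $j\asymp\log(1/\varepsilon)$ and $N\le n^{2\kappa}$.

We bound the right side of (1) in the diagonal subband of scale $1/n$. If this subband is finer than the resolution $N$, treat it as a single square on which $P=0$.

Let $S$ be a square of side $\ell$, and let $d_S$ be the restriction of $d$ to $S$. By (9), $\|d_S\|\le Cn^{-2}\ell$. The rank $M$ of $P$ on $S$ thus satisfies
$$M\le4\|d_S\|^2/\varepsilon^2\le C\ell^2j^{-16}.$$
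For large $j$, it follows that $P=0$ on the squares of side less than $j^7$. Also $P=0$ on the squares without flow, because $|d_k|<\varepsilon/2$. Merge the small squares into dyadic squares whose side lies in $[j^7,2j^7)$. Every square now has side $\ell\ge j^7$.

We claim that each square supports a test array $z$ with
$$|\langle d,z\rangle|\ge c\,n^{-2}j^{-2}\ell^2,\qquad \|Pz\|^2\le C\ell^2j^{-7}. \tag{10}$$
If $P=0$ on $S$, take $Q=S$ in Lemma 4(a).

Otherwise $S$ has a flow, which is monotone over a subsquare $Q$ of side $\lambda\ge\ell/p_0\ge j^6$. Choose the family of diagonals given by Lemma 3. The first bound in (10) is Lemma 4(a). By (B2), the $i$-th largest band among the $M$ vectors of $P$ has at most $C\ell^2/i$ points. Lemmas 3 and 4(b) then give
$$\|Pz\|^2\le Cj\sum_{i\le M}\frac{\ell}{\sqrt i}\le Cj\,\ell\sqrt M\le C\ell^2j^{-7},$$
which proves the claim.

By (10), $|\langle d_S,Pz\rangle|\le Cn^{-2}\ell^2j^{-7/2}$, which is negligible compared with $|\langle d,z\rangle|$. Since $\|z\|\le\ell$,
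$$\|d_S-Pd_S\|\ge\frac{|\langle d_S,z-Pz\rangle|}{\ell}\ge c\,n^{-2}j^{-2}\ell .$$
The areas $\ell^2$ add up to $n^2$. Therefore $\|f-Pf\|^2\ge cn^{-2}j^{-4}\ge c\,\varepsilon j^{-12}$, and (1) concludes the proof. ∎

The exponent is sharp. The class $\mathcal F_\alpha$ is bounded in $BV\cap L^\infty$, so its wavelet coefficients are bounded in weak $\ell^1$ [18]. The wavelet basis belongs to the bandlet dictionary. With $N\asymp\varepsilon^{-2}$, the oracle inequality [2, Theorem 1] then bounds the risk of the bandlet estimator by $C\varepsilon\sqrt{\log(1/\varepsilon)}$. There is no conflict with the theorem of [1], which assumes a smooth kernel.

## 5. SCOPE OF THE RESULTS

**Exact exponents.** Theorems 1, 2 and 4 hold for every $\alpha>1$. The best exponent of a threshold rule on a polynomial dictionary is determined only for $\alpha\le2$, where it is attained by a tight frame. For $\alpha>2$, the results place it between $8/7$ and $4\alpha/(3\alpha+1)$, strictly below the minimax exponent $4/3$.

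**Other estimators.** Theorem 2 is a worst-case bound, and its image depends on $\varepsilon$ and on the dictionary. It does not cover $\ell^0$ selection among non-orthogonal sets of vectors, or redundant frames thresholded below the level $2\varepsilon\sqrt\Lambda$. Nor does it cover atoms learned from the data, which can exploit the repetition of an edge.

**Computation.** The estimator of Theorem 1 uses $\alpha$ and $L$, and it searches an exponentially large net. Whether the minimax rate on $\mathcal F_\alpha$ can be reached in polynomial time remains open.
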